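# A Weber Theorem without Law Invariance and Its Application to Distributionally Robust Shortfall Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shortfall risk (SR) measures are weakly dynamically consistent: a position that will be accepted, or rejected, whatever is learned receives the same verdict now. Weber showed that this property essentially singles out SR among law invariant risk measures. We prove a counterpart which needs neither law invariance nor convexity. Consider a monetary risk measure on the bounded functions of a random vector whose components are atomless under a reference measure. Suppose that it is strictly monotone and continuous under bounded almost sure convergence. If it is consistent with respect to all yes-or-no information about each single component, then it is an SR with a scenario-dependent loss function, and this function is unique up to a constant factor. We then turn to distributionally robust shortfall risk (DRSR). Here we assume only that the ambiguity set contains an atomless distribution which charges an event whose worst-case probability is less than one. The DRSR is consistent with respect to all events if and only if the ambiguity set acts as an interval of measures. It follows that, under mild conditions, ambiguity sets based on moments, ϕ-divergences, the Kantorovich metric and mixtures all destroy consistency. For finitely supported distributions we give a data-driven model which retains it.

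**keywords** Weak dynamic consistency, shortfall risk, DRSR, ambiguity set, interval of measures, dilation

## 1 Introduction

A financial position is usually assessed more than once, before and after information arrives. A minimal requirement is that the verdicts should not contradict each other. A position which will certainly be accepted tomorrow should be accepted today, and likewise for rejection. This is known as weak dynamic consistency [16] or sequential consistency [14]. Conditional value at risk violates it, whereas the shortfall risk of Föllmer and Schied [8] satisfies it.

We describe a position by its loss $Y=Y(\xi)$, where $\xi$ is a vector of risk factors. Let $l$ be a convex, increasing and non-constant function, and let $\lambda$ lie in the interior of its range. The shortfall risk of the position is

$$\text{(SR)}\qquad \mathrm{SR}^P_{l,\lambda}(-Y):=\inf\{t\in\mathbb R:\mathbb E_P[l(Y-t)]\le\lambda\}. \tag{1.1}$$

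Guo and Xu [11] give dynamic consistency as one of their reasons for working with SR. They then replace $P$ by an ambiguity set $\mathcal P$:

$$\text{(DRSR)}\qquad \rho^{\mathcal P}(Y):=\inf\Big\{t\in\mathbb R:\sup_{P\in\mathcal P}\mathbb E_P[l(Y-t)]\le\lambda\Big\}. \tag{1.2}$$

They show that convexity survives this step, and they develop reformulations and approximations for four kinds of ambiguity sets. They do not examine whether consistency survives.

It need not. Let $l(z)=z$ and $\lambda=0$. Let $\xi_1,\xi_2\in\{0,1\}$ be fair coins which agree with probability $0.8$ under $P_1$ and $0.2$ under $P_2$. Take $\mathcal P=\{P_1,P_2\}$ and

$$Y:=\begin{cases}100,&\xi_2=1,\\-150,&\xi_2=0.\end{cases} \tag{1.3}$$

The risk today is $-25$. Once $\xi_1$ is observed the risk is $50$, whichever value is seen. This is a form of the dilation phenomenon [15]. It raises two questions. Which ambiguity sets preserve consistency? And could a risk measure built in some entirely different way do better?

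For law invariant risk measures, Weber [16] proved under technical conditions that consistency leads to SR, and Delbaen et al. [4] completed the convex case. These proofs work in the space of distributions. There consistency becomes convexity of the acceptance and rejection sets, and the loss function comes from separating them. Without law invariance this reduction is not available.

Other related results use stronger axioms or symmetry. Recursive consistency on a rich filtration leads to entropic risk measures under law invariance [13]. On one fixed filtration it leads to rectangular ambiguity sets [7]. Required on all filtrations of an atomless space, it leaves only expectations and essential suprema among coherent risk measures [2]. Closest to our first theorem is the implicit additive representation of Grant, Kajii and Polak [10]. Their decomposability axiom involves every reference act and every event, whereas ours involves only cash and events determined by one risk factor. Closest to our second theorem is the characterization of dilation-immune neighbourhoods of the uniform distribution by Seidenfeld and Wasserman [15]. They consider two-sided dilation of events for symmetric sets, and we consider one-sided dilation of losses without symmetry. Intervals of measures are due to DeRobertis and Hartigan [5], and the consistency of expectiles is discussed in [1].

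The contributions of this paper are the following.

- We characterize weak consistency without law invariance or convexity. The risk factors are assumed atomless, and the risk measure strictly monotone and continuous under bounded almost sure convergence. Consistency at events determined by single factors then forces an SR with a scenario-dependent loss function, and hence consistency at all events (Theorem 3.1).
- We determine the ambiguity sets for which DRSR is consistent at all events. Under a nondegeneracy condition (Assumption 4.1), and with no domination, compactness or strict monotonicity, they are those which act as intervals of measures (Theorem 4.1). The answer does not depend on $l$.
- We deduce that each of the four constructions in [11] loses consistency under the conditions listed in Corollary 4.1. For finite support, we give a consistent model with a finite sample guarantee (Section 5).

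Throughout, $\Xi\subset\mathbb R^k$ is a Borel set, events are Borel subsets of $\Xi$, and positions are bounded measurable functions on $\Xi$. We write $Y_+$ and $Y_-$ for the positive and negative parts of $Y$, and $\mathscr G_j$ for the sigma algebra generated by $\xi_j$. We use Lyapunov's theorem in the following form: given finitely many atomless finite signed measures, every event has a subset on which each of them takes half its value.

## 2 Properties of consistent risk measures

A *monetary risk measure* is a nondecreasing map $\rho$ from positions to $\mathbb R$ with $\rho(0)=0$ and $\rho(Y+m)=\rho(Y)+m$ for $m\in\mathbb R$. We call $s(Y):=\operatorname{sgn}\rho(Y)$ the *sign* of $Y$, and we call $Y$ *neutral* if $\rho(Y)=0$.

**Definition 2.1** We say that $\rho$ is *consistent at an event $A$* if there are monetary risk measures $\rho_A$ and $\rho_{A^c}$, depending only on the restriction of a position to $A$ and to $A^c$ respectively, such that

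$$\begin{aligned}\max\{\rho_A(Y),\rho_{A^c}(Y)\}\le0&\ \Longrightarrow\ \rho(Y)\le0,\\ \min\{\rho_A(Y),\rho_{A^c}(Y)\}>0&\ \Longrightarrow\ \rho(Y)>0.\end{aligned} \tag{2.1}$$

If $\rho$ ignores the values of positions on $A$ or on $A^c$, it is consistent at $A$ by convention.

The definition prescribes no updating rule. It only asks that some rule exist.

**Assumption 2.1** *There is a probability measure $\nu$ on $\Xi$ under which each $\xi_j$ has an atomless distribution, and $\rho$ is a monetary risk measure on $L^\infty(\nu)$ with the following properties.*

*(a) If $Y_n$ is uniformly bounded and $Y_n\to Y$ almost surely, then $\rho(Y_n)\to\rho(Y)$.*

*(b) If $Y\ge Y'$ and $\nu(Y>Y')>0$, then $\rho(Y)>\rho(Y')$.*

The measure $\nu$ serves only to specify the null events. We refer to (a) as continuity. By passing to subsequences, it also holds for bounded convergence in measure.

**Proposition 2.1** *Let $\rho$ be consistent at $A$. The following assertions hold.*

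*(i) If $\rho(Y1_A)>0$ and $\rho(Y1_{A^c})>0$, then $\rho(Y)>0$.*

*(ii) Let Assumption 2.1 hold. If $Y1_A$ is neutral, then $s(Y)=s(Y1_{A^c})$. If $Y1_A$ and $Y1_{A^c}$ have the same sign, then $Y$ has that sign.*

**Proof.** Both parts are trivial when $\rho$ ignores $A$ or $A^c$, so we exclude this case.

Part (i). Since $\rho_{A^c}(Y1_A)=0$, the first implication in (2.1) shows that $\rho(Y1_A)>0$ forces $\rho_A(Y)>0$. Likewise $\rho_{A^c}(Y)>0$, and the second implication applies.

Part (ii). Put $a=\rho_A(Y)$ and $b=\rho_{A^c}(Y)$. By translation, (2.1) says that $\rho$ always lies between $\rho_A$ and $\rho_{A^c}$. Hence $\rho(Y-a1_A-b1_{A^c})=0$. Strict monotonicity gives $s(Y)=\operatorname{sgn}(a+b)$ whenever $ab\ge0$. Applying this also to $Y1_A$ and $Y1_{A^c}$, we obtain $s(Y1_A)=\operatorname{sgn}a$ and $s(Y1_{A^c})=\operatorname{sgn}b$. Both claims follow. □

## 3 Structure of consistent risk measures

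A *scenario-dependent loss function* is a measurable map $u:\Xi\times\mathbb R\to\mathbb R$ such that $u(\cdot,y)$ is $\nu$-integrable for each $y$ and, for almost every $\xi$, the function $u(\xi,\cdot)$ is continuous, strictly increasing and zero at $0$.

**Theorem 3.1 (Weber's theorem without law invariance)** *Under Assumption 2.1, the following are equivalent.*

*(i) $\rho$ is consistent at every event in $\mathscr G_1\cup\dots\cup\mathscr G_k$.*

*(ii) $\rho$ is consistent at every event.*

*(iii) There is a scenario-dependent loss function $u$ such that*

$$\rho(Y)=\inf\{t\in\mathbb R:\mathbb E_\nu[u(\xi,Y-t)]\le0\}. \tag{3.1}$$

*The function $u$ is unique up to null events and a positive constant factor. Moreover, $\rho$ is convex if and only if $u(\xi,\cdot)$ is convex for almost every $\xi$.*

For a sigma algebra $\mathscr G$, a *$\mathscr G$-index* of $\rho$ is a map $\Lambda:L^\infty(\nu)\to\mathbb R$ which has properties (a) and (b) of Assumption 2.1 and satisfies

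$$\operatorname{sgn}\Lambda(Y)=s(Y),\qquad \Lambda(Y)=\Lambda(Y1_A)+\Lambda(Y1_{A^c})\quad\text{for all }A\in\mathscr G. \tag{3.2}$$

We first build an index for each risk factor and then show that these indices are proportional. The first step adapts the standard sequences of measurement theory [12]. The second is in the spirit of Gorman's theorem on overlapping separable sets [9].

### 3.1 One risk factor

**Proposition 3.1** *Let Assumption 2.1 hold, and let $\rho$ be consistent at every event in $\mathscr G=\mathscr G_j$. Then $\rho$ has a $\mathscr G$-index.*

**Proof.** Call two positions *separated* if, for some $A\in\mathscr G$, one vanishes on $A$ and the other on $A^c$. By Proposition 2.1 (ii), adding or deleting a neutral part which is separated from the rest does not change the sign of a position. We refer to this as *cancellation*.

*Step 1. Construction of a system of weights.* For disjoint $B,C\in\mathscr G$, write $B\sim C$ if $1_B-1_C$ is neutral. For pairwise disjoint events in $\mathscr G$,

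$$B_1\sim C_1,\quad B_2\sim C_1,\quad B_2\sim C_2\quad\Longrightarrow\quad B_1\sim C_2. \tag{3.3}$$

Indeed, the first and third relations make $1_{B_1}+1_{B_2}-1_{C_1}-1_{C_2}$ neutral, and we may cancel $1_{B_2}-1_{C_1}$.

Let $\theta$ be $\mathscr G$-measurable and uniformly distributed on $[0,1)$. A *cell* is an event $\{a\le\theta<b\}$. By continuity there is $p\in(0,1)$ such that $B:=\{\theta<p\}$ and $C:=\{\theta\ge p\}$ satisfy $B\sim C$. We construct nested partitions of $B$ and of $C$ into $2^n$ non-null cells each, such that every cell of $B$ is related to every cell of $C$.

Suppose that level $n$ has been constructed, and take cells $B_1\subset B$ and $C_1\subset C$. For each initial segment $B'$ of $B_1$, there is a unique initial segment $C'$ of $C_1$ with $B'\sim C'$, and it depends continuously on $B'$. The remaining segments satisfy $B''\sim C''$ by cancellation. As $B'$ grows from $\emptyset$ to $B_1$, the value $\rho(1_{B'}-1_{C''})$ moves continuously from a negative to a positive number. Fix $B'$ so that $B'\sim C''$. All four segments are then non-null.

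Split every other cell $B_i$ so that $B_i'\sim C'$, which gives $B_i''\sim C''$. Split every other cell $C_i$ so that $B'\sim C_i'$, which gives $B''\sim C_i''$. The bipartite graph defined by $\sim$ on the new cells is connected. By (3.3) it is complete. This constructs level $n+1$.

The largest measure of a cell tends to zero. To see this for $B$, suppose that a non-null cell $B^*$ lies inside a cell of every level. Let $C^n$ be the smallest cell of $C$ at level $n$. Then $\rho(1_{B^*}-1_{C^n})\le0$, and in the limit $\rho(1_{B^*})\le0$, which contradicts strict monotonicity. The argument for $C$ is symmetric.

We may therefore define $\tau:\Xi\to[0,1)$ as follows. On each of $B$ and $C$, it is the continuous, strictly increasing function of $\theta$ which maps the cells of level $n$ onto the dyadic intervals of length $2^{-n}$. For a finite union of intervals $J\subset[0,1)$ with length $|J|$, put

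$$E_J:=\{\tau\in J\},\qquad B_J:=B\cap E_J,\qquad C_J:=C\cap E_J.$$

A *weight* is a position $W=1_{B_J}-1_{C_K}$, and its *value* is $w(W):=|J|-|K|$. We have

$$s(W)=\operatorname{sgn}w(W). \tag{3.4}$$

For dyadic $J$ and $K$, this follows by cancelling pairs of cells. The general case follows by monotonicity and continuity.

*Step 2. Weighing small positions.* Let $Y$ vanish outside $E_S$, and let $W,W'$ be weights of equal value which vanish on $E_S$. We claim that

$$s(Y+W)=s(Y+W'). \tag{3.5}$$

Suppose that the value is nonnegative, the other case being symmetric. After cancelling neutral parts, we may assume that $W=1_{B_J}$ and $W'=1_{B_{J'}}$ with $|J|=|J'|$. Add the neutral weight $1_{B_{J'\setminus J}}-1_{C_{J'\setminus J}}$ to $Y+W$, and then delete the neutral weight $1_{B_{J\setminus J'}}-1_{C_{J'\setminus J}}$. The result is $Y+W'$, which proves (3.5).

Fix $M>0$. Call $Y$ *small* if $|Y|\le M$ and $Y$ vanishes outside $E_S$, where $S$ is a union of at most two intervals of length at most $\delta$. Let $J=[0,1/8)$. Since $\nu(E_S)\to0$ uniformly as $\delta\to0$, continuity allows us to fix $\delta\le1/8$ such that every small $Y$ satisfies

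$$\rho(Y-1_{C_{J\setminus S}})<0<\rho(Y+1_{B_{J\setminus S}}).$$

Hence $Y+W$ is neutral for some weight $W$ which vanishes on $E_S$ and has $|w(W)|\le1/8$. Set $\Lambda(Y):=-w(W)$. By (3.5) and strict monotonicity,

$$s(Y+W')=\operatorname{sgn}\big(\Lambda(Y)+w(W')\big)\quad\text{for every weight }W'\text{ vanishing on }E_S. \tag{3.6}$$

The number $\Lambda(Y)$ does not depend on $S$ or $M$, as we see by applying (3.5) to the intersection of two admissible sets $S$. The weights in (3.6) take all values in $[-3/4,3/4]$. Thus (3.6) shows that, on the small positions with a given $S$, the map $\Lambda$ is continuous and strictly monotone and has the sign of $\rho$.

It is also additive on them. For $A\in\mathscr G$, choose weights $W_1,W_2$ with disjoint supports outside $E_S$ and with values $-\Lambda(Y1_A)$ and $-\Lambda(Y1_{A^c})$. The positions $Y1_A+W_1$ and $Y1_{A^c}+W_2$ are neutral and separated. Their sum is neutral, so $\Lambda(Y)=\Lambda(Y1_A)+\Lambda(Y1_{A^c})$.

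*Step 3. General positions.* For $|Y|\le M$, partition $[0,1)$ into finitely many intervals $J_i$ of length at most $\delta$, and define

$$\Lambda(Y):=\sum_i\Lambda(Y_i),\qquad Y_i:=Y1_{E_{J_i}}.$$

Common refinements show that this is independent of the partition and of $M$, and that it extends the previous definition. Continuity, strict monotonicity and additivity carry over. It remains to check the sign.

Pieces with $\Lambda(Y_i)=0$ are neutral and can be cancelled. Suppose that two pieces $Y_i,Y_m$ have indices of opposite signs, with $|\Lambda(Y_i)|\le|\Lambda(Y_m)|$. By continuity, there is an initial subinterval $J'$ of $J_m$ with $\Lambda(Y_m1_{E_{J'}})=-\Lambda(Y_i)$. The position $Y_i+Y_m1_{E_{J'}}$ is small and has index zero, so it is neutral. Cancelling it changes neither $s(Y)$ nor $\Lambda(Y)$, and reduces the number of pieces.

After finitely many steps, either nothing remains or all remaining pieces have the same nonzero sign. Proposition 2.1 (ii) then gives $s(Y)=\operatorname{sgn}\Lambda(Y)$. □

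### 3.2 Several risk factors

**Proposition 3.2** *Let $\nu$ be atomless on each of the sigma algebras $\mathscr G$ and $\mathscr G'$. If $\Lambda$ is a $\mathscr G$-index and $\Lambda'$ is a $\mathscr G'$-index of $\rho$, then $\Lambda'=\beta\Lambda$ for a constant $\beta>0$.*

No independence between $\mathscr G$ and $\mathscr G'$ is required.

**Proof.** Fix $\varepsilon\in(0,1/2)$. Using fine partitions, choose $V\in\mathscr G$ and $H\in\mathscr G'$ of measure at most $\varepsilon$ with $\nu(V\cap H)>0$. The measure $\nu(\cdot\cap V\cap H)$ is atomless on both sigma algebras. We can therefore halve it by a split $V=V_1\cup V_2$ in $\mathscr G$, and also by a split $H=H_1\cup H_2$ in $\mathscr G'$. Then

$$\nu(V_1\cap H_1)=\nu(V_2\cap H_2),\qquad\nu(V_1\cap H_2)=\nu(V_2\cap H_1).$$

After relabelling, the events

$$D_0:=V^c\cap H^c,\qquad D_1:=V_1\cap H_1,\qquad D_2:=V_2\cap H_2$$

are non-null. Both indices are additive over positions carried by these three events.

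Define $f_i$ near zero by $f_i(\Lambda(t1_{D_i}))=\Lambda'(t1_{D_i})$. Each $f_i$ is continuous and strictly increasing, with $f_i(0)=0$. The two indices have the same zeros, so

$$f_0(-a-b)+f_1(a)+f_2(b)=0$$

for small $a$ and $b$. Setting $b=0$ and then $a=0$, we find that $f_1=f_2$ and $f_1(a+b)=f_1(a)+f_1(b)$. Hence $f_1(a)=\beta a$ near zero for some $\beta>0$.

If $Y$ vanishes outside $D_0$ and $|\Lambda(Y)|$ is small enough, then $Y+t1_{D_1}$ is neutral for some small $t$. It follows that $\Lambda'(Y)=\beta\Lambda(Y)$.

Now let $Y$ be any position vanishing outside $D_0$. Take finite partitions $(V^i)$ in $\mathscr G$ and $(H^m)$ in $\mathscr G'$. If they are fine enough, continuity ensures that the last identity applies to the restriction of $Y$ to each $V^i$, each $H^m$ and each $V^i\cap H^m$. Therefore

$$\beta\Lambda(Y)=\sum_i\Lambda'(Y1_{V^i})=\sum_{i,m}\Lambda'(Y1_{V^i\cap H^m})=\beta\sum_m\Lambda(Y1_{H^m})=\Lambda'(Y).$$

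In particular $\beta=\Lambda'(1_{D_0})/\Lambda(1_{D_0})$. For an arbitrary position $Y$, apply the identity to $Y1_{D_0}$ and let $\varepsilon\to0$. This gives $\Lambda'(Y)=\Lambda(Y)\Lambda'(1)/\Lambda(1)$. □

### 3.3 Proof of the representation

**Proof of Theorem 3.1.** Clearly (ii) implies (i). Under (iii), let $\rho_A(Y)$ be the root $t$ of $\mathbb E_\nu[1_Au(\xi,Y-t)]=0$, and define $\rho_{A^c}$ likewise. Then (2.1) holds, which gives (ii).

Assume (i). By Propositions 3.1 and 3.2, a single map $\Lambda$ is a $\mathscr G_j$-index for every $j$. The events $A$ with $\Lambda(Y)=\Lambda(Y1_A)+\Lambda(Y1_{A^c})$ for all $Y$ form an algebra, and by continuity a sigma algebra. It contains every $\mathscr G_j$, and hence every event.

The integral representation now follows from a classical argument for orthogonally additive functionals [6], which we include. For rational $q$, the map $A\mapsto\Lambda(q1_A)$ is a finite signed measure with a $\nu$-density $u_q$. Outside one null event, $u_0=0$ and $u_q$ is strictly increasing in $q$. Put

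$$u(\xi,y):=\inf_{q>y}u_q(\xi),\qquad u^-(\xi,y):=\sup_{q<y}u_q(\xi).$$

Approximating $Y$ strictly from above and from below by simple positions with rational values, we obtain

$$\Lambda(Y)=\mathbb E_\nu[u(\xi,Y)]=\mathbb E_\nu[u^-(\xi,Y)]. \tag{3.7}$$

Any jump of $u(\xi,\cdot)$ straddles a rational level $a$, and is then located at $Y_a(\xi):=\inf\{q:u_q(\xi)>a\}$. Applying (3.7) to the truncations of the countably many functions $Y_a$ shows that, almost surely, there are no jumps. Thus $u$ is a scenario-dependent loss function. Since $\operatorname{sgn}\Lambda(Y-t)=\operatorname{sgn}(\rho(Y)-t)$, we obtain (3.1).

Any loss function satisfying (3.1) defines an index through (3.7), so uniqueness follows from Proposition 3.2.

If $u(\xi,\cdot)$ is convex, then the acceptance set is convex, and so is $\rho$. Conversely, let $\rho$ be convex. Suppose that, for some rationals $a$ and $b$,

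$$u\big(\xi,\tfrac{a+b}2\big)>\tfrac12\big(u(\xi,a)+u(\xi,b)\big)$$

on a non-null event $A$, which we may take as small as we wish. By Lyapunov's theorem, split $A=A'\cup A''$ so that the integrals of $u(\cdot,a)$ and $u(\cdot,b)$ are both halved. The positions

$$a1_{A'}+b1_{A''}+t1_{A^c}\quad\text{and}\quad b1_{A'}+a1_{A''}+t1_{A^c}$$

have the same index. Since $A$ is small, some $t$ makes both neutral. Their midpoint has a positive index, which contradicts convexity. Hence $u(\xi,\cdot)$ is almost surely midpoint convex on the rationals, and convex by continuity. □

**Remark 3.1** Three comments on Theorem 3.1 are in order.

(i) If $\rho$ is law invariant under $\nu$, then $u$ does not depend on $\xi$, and we recover Weber's conclusion. Indeed, for small events $A,A'$ of equal measure, $q1_A$ and $q1_{A'}$ are made neutral by the same constant on $(A\cup A')^c$. Hence $\Lambda(q1_A)=\Lambda(q1_{A'})$, and $u_q$ is constant. Weber's theorem also covers value at risk, which Assumption 2.1 excludes.

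(ii) Replacing the expectation in (3.1) by a conditional expectation defines an update for any sigma algebra. By the tower property, these updates are weakly consistent along every filtration.

(iii) Neither implication in (2.1) can be dropped. Every DRSR satisfies the first one, as the next section shows, and $Y\mapsto-\rho^{\mathcal P}(-Y)$ satisfies the second. Nor can a risk factor be omitted from (i); see Remark 4.1.

## 4 Consistency of DRSR and structure of the ambiguity set

The ambiguity sets used in practice often violate Assumption 2.1. Kantorovich balls are typically not dominated by any probability measure, and Kullback–Leibler balls disregard gains on small events. In this section we therefore drop that assumption and use convexity instead.

Let $\mathcal P$ be any nonempty set of probability measures on $\Xi$. We normalize $l(0)=\lambda$, which changes (1.2) only by a constant, and put

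$$\mathcal K:=\{Y:\mathbb E_P[Y]\le0\ \text{for all }P\in\mathcal P\}.$$

This convex cone is closed under bounded pointwise limits and under decreasing a position.

**Lemma 4.1** *The DRSR $\rho^{\mathcal P}$ is consistent at $A$ if and only if, for all $Y$,*

$$Y1_A\notin\mathcal K\ \text{ and }\ Y1_{A^c}\notin\mathcal K\quad\Longrightarrow\quad Y\notin\mathcal K. \tag{4.1}$$

**Proof.** Let $v:=l-\lambda$. Then $\rho^{\mathcal P}(Y)\le0$ if and only if $v(Y)\in\mathcal K$, and $v(Y1_A)=v(Y)1_A$. Since $v$ is a homeomorphism between neighbourhoods of $0$, every position is a positive multiple of some $v(Y)$. Necessity now follows from Proposition 2.1 (i).

For sufficiency, let $\rho_A$ be the DRSR of $\{P(\cdot\,|A):P\in\mathcal P,\ P(A)>0\}$, and define $\rho_{A^c}$ likewise. Then $\rho_A(Y)\le0$ if and only if $v(Y)1_A\in\mathcal K$. The first implication in (2.1) holds because $\mathcal K$ is a convex cone, and the second follows from (4.1). □

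**Assumption 4.1** *There are an atomless $P_0\in\mathcal P$ and an event $D$ such that $P_0(D)>0$ and $\sup_{P\in\mathcal P}P(D)<1$.*

**Theorem 4.1 (Consistent ambiguity sets)** *Under Assumption 4.1, $\rho^{\mathcal P}$ is consistent at every event if and only if there are measures $L\le U$, with $0<L(\Xi)<\infty$ and $U$ possibly infinite, such that*

$$Y\in\mathcal K\iff\int Y_+\,dU\le\int Y_-\,dL. \tag{4.2}$$

*In that case*

$$\rho^{\mathcal P}(Y)=\inf\Big\{t:\int\big(l(Y-t)-\lambda\big)_+\,dU\le\int\big(l(Y-t)-\lambda\big)_-\,dL\Big\}.$$

*Sufficiency holds without Assumption 4.1.*

When $U$ is finite, (4.2) says that $\mathcal P$ has the same worst-case expectations as the normalized interval of measures

$$\mathcal P(L,U):=\{Q/Q(\Xi):L\le Q\le U\}. \tag{4.3}$$

**Proof.** Sufficiency is immediate, because (4.2) implies (4.1). For necessity, assume that (4.1) holds at every event.

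Below, $f$ and $g$ denote nonnegative positions. Two such functions are *disjoint* if their product vanishes, and $f$ is *null* if $f\in\mathcal K$. For disjoint $f$ and $g$, define

$$\kappa(f,g):=\min\{a\ge0:f-ag\in\mathcal K\}\in[0,\infty],$$

with $\min\emptyset=\infty$. This number is positive unless $f$ is null. We identify events with their indicators.

*Step 1. A product identity.* Let $f_1,f_2,g_1,g_2$ be pairwise disjoint. Then

$$\min_m\kappa(f_m,g_m)\le\kappa(f_1+f_2,g_1+g_2)\le\max_m\kappa(f_m,g_m). \tag{4.4}$$

The left inequality follows from (4.1), and the right one from convexity of $\mathcal K$. If $f_1$ and $f_2$ are non-null, then moreover

$$\kappa(f_1,g_1)\,\kappa(f_2,g_2)=\kappa(f_1,g_2)\,\kappa(f_2,g_1). \tag{4.5}$$

By symmetry, it suffices to prove "$\ge$" when the left hand side is finite. Rescale so that both of its factors equal $1$. For $a>0$, apply (4.4) to $(af_1+f_2,\ ag_1+g_2)$ with each of the two possible pairings. This gives

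$$\min\{a\,\kappa(f_1,g_2),\ \kappa(f_2,g_1)/a\}\le1.$$

Since $a$ is arbitrary, the right hand side of (4.5) is at most $1$.

*Step 2. A sequence of test pairs.* Call a pair of disjoint events $(E,G)$ *good* if $P_0(E)>0$ and $\kappa(E,G)<\infty$. The pair $(D,D^c)$ is good by Assumption 4.1. We claim that every good pair contains two disjoint good pairs.

Suppose that $(E,G)$ does not. Split $G$ into $G',G''$ of equal $P_0$-measure, and take disjoint $E',E''\subset E$ of positive but arbitrarily small measure. One of $(E',G')$ and $(E'',G'')$ is not good, say the first. Then (4.4) gives

$$\kappa(E\setminus E',G'')\le\kappa(E,G).$$

Iterating, we obtain pairs $(E^n,G^n)$ with $P_0(E^n)\ge P_0(E)/2$ and $P_0(G^n)\le2^{-n}$, while $P_0(E^n)\le\kappa(E,G)P_0(G^n)$. This is impossible.

Consequently there are pairwise disjoint good pairs $(D_i,G_i)$, $i\ge1$. By (4.5), $0<\kappa(D_i,G_j)<\infty$ for all $i$ and $j$. The events

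$$\Xi_n:=\Xi\setminus\bigcup_{i\ge n}(D_i\cup G_i)$$

increase to $\Xi$. Call a function *local* if it vanishes outside some $\Xi_n$.

*Step 3. Construction of $U$ and $L$.* For local $f,g$ and sufficiently large $i$, set

$$U(f):=\frac{\kappa(f,G_i)}{\kappa(D_1,G_i)}\in[0,\infty],\qquad L(g):=\frac{U(D_i)}{\kappa(D_i,g)}\in[0,\infty).$$

For a fixed large $m$, (4.5) shows that $\kappa(f,G_i)/\kappa(D_m,G_i)$ is the same for all large $i$. This also applies to $f=1_{D_1}$, so $U(f)$ does not depend on $i$.

If $f$, $g$ and $1_{D_i}$ are local and disjoint and $f$ is non-null, apply (4.5) to $(f,g)$ and $(D_i,G_j)$ with $j$ large. This gives

$$\kappa(f,g)\,U(D_i)=U(f)\,\kappa(D_i,g).$$

Taking $f=1_{D_m}$ shows that $L(g)$ does not depend on $i$. In general we get $\kappa(f,g)=U(f)/L(g)$. Thus, for local $Y$,

$$Y\in\mathcal K\iff U(Y_+)\le L(Y_-). \tag{4.6}$$

Both $U$ and $L$ are monotone and positively homogeneous. Since $\mathcal K$ is a convex cone, $U$ is subadditive and $L$ is superadditive. Let $f_1,f_2,g_1,g_2$ be local and pairwise disjoint, with $U(f_m)>L(g_m)$ for $m=1,2$. By (4.1) and (4.6),

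$$U(f_1)+U(f_2)\ge U(f_1+f_2)>L(g_1+g_2)\ge L(g_1)+L(g_2).$$

Given non-null $f_1,f_2$, take $g_1,g_2$ to be multiples of $1_{G_i},1_{G_j}$, with $i\ne j$ large, and let $L(g_m)\uparrow U(f_m)$. Given $g_1,g_2$, take $f_1,f_2$ to be multiples of $1_{D_i},1_{D_j}$ and let $U(f_m)\downarrow L(g_m)$. We conclude that $U$ and $L$ are additive on disjoint local functions; null summands do not affect $U$.

If $g$ is local and disjoint from $1_{D_i}$, then $L(g)1_{D_i}-U(D_i)g\in\mathcal K$. Hence

$$L(g)\le U(D_i)\,\mathbb E_{P_0}[g]/P_0(D_i).$$

Using $i=1,2$ and additivity, we see that $L$ is bounded by a fixed multiple of $\mathbb E_{P_0}$. So $L$ is integration against a finite, nonzero measure. The closedness of $\mathcal K$ makes $U$ continuous along increasing sequences carried by a fixed $\Xi_n$. So $U$ is also integration against a measure, which we extend by $U(A)=\lim_nU(A\cap\Xi_n)$.

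To see that $L\le U$, let $A\subset\Xi_n$ with $U(A)<\infty$. By (4.6), both

$$\frac{L(A)}{U(D_n)}1_{D_n}-1_A\qquad\text{and}\qquad1_A-\frac{U(A)}{L(G_n)}1_{G_n}$$

lie in $\mathcal K$. Applying (4.6) to their sum gives $L(A)\le U(A)$.

*Step 4. General positions.* Suppose that $\int Y_+\,dU\le\int Y_-\,dL$. For $\varepsilon>0$ and large $n$, (4.6) gives $(Y_+-(1+\varepsilon)Y_-)1_{\Xi_n}\in\mathcal K$. By closedness, $Y\in\mathcal K$.

Conversely, suppose that $Y\in\mathcal K$ and $|Y|\le M$, but $\int Y_+\,dU>\int Y_-\,dL$. Choose $n$ so that $f:=Y_+1_{\Xi_n}$ satisfies $U(f)>\int Y_-\,dL$. Since $P_0$ is atomless and $U(D_n)<\infty$, there is $E\subset D_n$ with

$$P_0(E)>0,\qquad\int Y_-\,dL+(M+1)U(E)<U(f).$$

The position

$$Y':=f-Y_-+(M+1)\Big(1_E-\frac{U(E)}{L(G_n)}1_{G_n}\Big)$$

lies in $\mathcal K$, because $f-Y_-\le Y$ and the last term satisfies (4.6). Let $A:=E\cup(\Xi\setminus\Xi_m)$ with $m>n$. For large $m$,

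$$\mathbb E_{P_0}[Y'1_A]\ge P_0(E)-MP_0(\Xi\setminus\Xi_m)>0,$$

so $Y'1_A\notin\mathcal K$. The position $Y'1_{A^c}$ is local, its positive part is $f$, and its negative part has $L$-integral less than $U(f)$. So $Y'1_{A^c}\notin\mathcal K$ as well. This contradicts (4.1) and proves (4.2). □

We now apply the theorem to the four constructions considered in [11]. The moment set is that of Delage and Ye [3].

**Corollary 4.1** *For every $l$ and $\lambda$ as in (1.1), and in each of the following cases, there is an event at which $\rho^{\mathcal P}$ is not consistent.*

*(i) (Moment conditions) $\Xi=\mathbb R^k$, and $\mathcal P$ consists of all $P$ with*

$$\mathbb E_P[\xi-\mu]^T\Sigma^{-1}\mathbb E_P[\xi-\mu]\le\gamma_1,\qquad\mathbb E_P[(\xi-\mu)(\xi-\mu)^T]\preceq\gamma_2\Sigma,$$

*where $\Sigma\succ0$, $\gamma_1>0$ and $\gamma_2>1$.*

*(ii) (ϕ-divergence) $\mathcal P$ is a ϕ-divergence ball of radius $r$ around an atomless distribution. Here $\phi\ge0$ is convex and finite on $(0,\infty)$, $\phi(1)=0$ and $0<r<\phi(2)/2$.*

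*(iii) (Kantorovich ball) $\Xi$ is compact and convex with nonempty interior, and $\mathcal P$ is a closed Kantorovich ball of positive radius, with any centre, which does not contain all distributions on $\Xi$.*

*(iv) (Mixture distribution) $\mathcal P$ is the convex hull of atomless distributions $P_1,\dots,P_J$ which are not all equal.*

**Proof.** We first verify Assumption 4.1 in cases (i)–(iii).

In (i), let $P_0=\mathcal N(\mu,\Sigma)$ and let $D$ be the complement of a large ball. Chebyshev's inequality applies.

In (ii), let $P_0$ be the centre and take $D$ with $P_0(D)=1/2$. Jensen's inequality gives $\phi(2P(D))\le2r<\phi(2)$ on $\mathcal P$, so $P(D)$ stays away from $1$.

In (iii), the ball is closed and convex, so it omits some Dirac measure $\delta_z$. Let $D$ be a small neighbourhood of $z$, and let $P_0$ be an atomless distribution with full support in the open ball.

In these three cases, for each fixed $M>0$, the distribution

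$$P_{A,M}:=\frac{P_0+MP_0(\cdot\cap A)}{1+MP_0(A)}$$

belongs to $\mathcal P$ whenever $P_0(A)$ is small enough. Indeed, as $P_0(A)\to0$, it approaches $P_0$ in first and second moments, in ϕ-divergence and in Kantorovich distance respectively, and $P_0$ satisfies the constraints strictly.

Suppose that (4.2) holds. Since $1_D\notin\mathcal K$ while $1_D-a1_{D^c}\in\mathcal K$ for some $a$, we have $U(D)<\infty$ and $L(D^c)>0$. Split $D$ into $m$ parts of equal $P_0$-measure. One part $A$ has $U(A)\le U(D)/m$, and (4.2) gives

$$\sup_{P\in\mathcal P}P(A)\le\frac{U(A)}{L(D^c)}\le\frac{U(D)}{L(D^c)P_0(D)}\,P_0(A).$$

But $P_{A,M}(A)/P_0(A)\to1+M$ as $m\to\infty$. For large $M$ this is a contradiction.

In (iv), Assumption 4.1 holds with $P_0$ the average of the $P_j$ and any $D$ with $0<P_0(D)<1/J$. By Lyapunov's theorem, there is $Y$ with values $\pm1$ and zero mean under every $P_j$. If (4.2) holds, applying it to $Y$ and $-Y$ gives $U(\Xi)\le L(\Xi)$. Then $U=L$, and every $P_j$ equals $L/L(\Xi)$, a contradiction. □

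### 4.1 Extension

Combining the two theorems shows that, for regular ambiguity sets, information about single risk factors is already decisive.

**Corollary 4.2** *Let each $\xi_j$ be atomless under $\nu$. Suppose that the members of $\mathcal P$ have uniformly integrable $\nu$-densities, and that $\inf_{P\in\mathcal P}P(A)>0$ whenever $\nu(A)>0$. Then $\rho^{\mathcal P}$ is consistent at every event in $\mathscr G_1\cup\dots\cup\mathscr G_k$ if and only if $\mathcal P$ has the same worst-case expectations as some $\mathcal P(L,U)$ with $U$ finite.*

**Proof.** Only necessity needs proof. The map $\sigma(Y):=\sup_{P\in\mathcal P}\mathbb E_P[Y]$ is a DRSR which satisfies Assumption 2.1. By Lemma 4.1, it is consistent at the same events as $\rho^{\mathcal P}$. By Theorem 3.1, it is therefore consistent at all events.

By uniform integrability, $\Xi$ is a finite union of non-null events $D$ with $\sigma(1_D)<1$. Thus Assumption 4.1 holds and Theorem 4.1 applies. As in the preceding proof, $U(D)<\infty$ for each of these events. □

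**Remark 4.1** The following examples delimit the results.

(i) All risk factors are needed. On $[0,1]^2$ with Lebesgue measure, let

$$\rho(Y):=\int_0^1\max\Big\{\int_0^1Y(a,b)\,db,\ \int_0^1Y(a,b)\big(\tfrac12+b\big)\,db\Big\}\,da.$$

This risk measure satisfies Assumption 2.1. It is additive over $\mathscr G_1$, and hence consistent at every event in $\mathscr G_1$. On functions of $\xi_2$ it is a mixture DRSR, which is inconsistent by Corollary 4.1 (iv).

(ii) Theorem 4.1 needs some richness of $\Xi$. If $\Xi$ has three points, one side of every nontrivial split is a singleton, and (4.1) holds for every $\mathcal P$ by monotonicity. We do not classify the consistent ambiguity sets on finite spaces.

## 5 Application in portfolio optimization

Theorem 4.1 also indicates how to build a robust model which keeps the consistency of SR. Let $X$ be a compact convex set of portfolios, and suppose that the return vector $\xi$ takes values in $\{\zeta^1,\dots,\zeta^M\}$ with unknown distribution $P^*$.

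Let $\hat p_i$ be the frequency of $\zeta^i$ in an iid sample of size $N$. For $\delta\in(0,1)$, put

$$\Delta:=\sqrt{\frac{\log(2M/\delta)}{2N}},\qquad L_i:=(\hat p_i-\Delta)_+,\qquad U_i:=\hat p_i+\Delta,$$

and assume that $M\Delta<1$, so that $L\ne0$. With $\mathcal P=\mathcal P(L,U)$, minimizing the DRSR of the loss $-x^T\xi$ is the convex program

$$\begin{array}{cl}\displaystyle\min_{x\in X,\ t\in\mathbb R,\ z\in\mathbb R^M}&t\\ \text{s.t.}&\displaystyle\sum_{i=1}^M\max\{L_iz_i,\ U_iz_i\}\le0,\\ &z_i\ge l(-x^T\zeta^i-t)-\lambda,\quad i=1,\dots,M.\end{array} \tag{5.1}$$

**Proposition 5.1** *The risk measure underlying (5.1) is consistent at every event. With probability at least $1-\delta$, the optimal value $\vartheta_N$ and every optimal portfolio $x_N$ satisfy*

$$\mathrm{SR}^{P^*}_{l,\lambda}(x_N^T\xi)\le\vartheta_N,$$

*and every $P\in\mathcal P(L,U)$ satisfies $\|P-P^*\|_1\le4M\Delta$.*

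**Proof.** Consistency is the sufficiency part of Theorem 4.1. By Hoeffding's inequality, with probability at least $1-\delta$ we have $L\le P^*\le U$. Then $P^*\in\mathcal P(L,U)$, which gives the guarantee. On the same event, any $Q$ with $L\le Q\le U$ has $\|Q-P^*\|_1\le2M\Delta$. Normalizing $Q$ moves it by $|1-Q(\Xi)|\le2M\Delta$, and the last claim follows. □

## References

[1] F. Bellini, V. Bignozzi and G. Puccetti, Conditional expectiles, time consistency and mixture convexity properties, *Insurance Math. Econom.*, 82: 117-123, 2018.

[2] S. N. Cohen, What risk measures are time consistent for all filtrations?, arXiv:1007.0610, 2010.

[3] E. Delage and Y. Ye, Distributionally robust optimization under moment uncertainty with application to data-driven problems, *Oper. Res.*, 58: 595-612, 2010.

[4] F. Delbaen, F. Bellini, V. Bignozzi and J. F. Ziegel, Risk measures with the CxLS property, *Finance Stochast.*, 20: 433-453, 2016.

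[5] L. DeRobertis and J. A. Hartigan, Bayesian inference using intervals of measures, *Ann. Statist.*, 9: 235-244, 1981.

[6] L. Drewnowski and W. Orlicz, On orthogonally additive functionals, *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.*, 16: 883-888, 1968.

[7] L. G. Epstein and M. Schneider, Recursive multiple-priors, *J. Econom. Theory*, 113: 1-31, 2003.

[8] H. Föllmer and A. Schied, Convex measures of risk and trading constraints, *Finance Stochast.*, 6: 429-447, 2002.

[9] W. M. Gorman, The structure of utility functions, *Rev. Econom. Stud.*, 35: 367-390, 1968.

[10] S. Grant, A. Kajii and B. Polak, Decomposable choice under uncertainty, *J. Econom. Theory*, 92: 169-197, 2000.

[11] S. Guo and H. Xu, Distributionally robust shortfall risk optimization model and its approximation, manuscript of February 20, 2018.

[12] D. H. Krantz, R. D. Luce, P. Suppes and A. Tversky, *Foundations of Measurement, Volume I*, Academic Press, New York, 1971.

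[13] M. Kupper and W. Schachermayer, Representation results for law invariant time consistent functions, *Math. Financ. Econ.*, 2: 189-210, 2009.

[14] B. Roorda and J. M. Schumacher, Time consistency conditions for acceptability measures, with an application to Tail Value at Risk, *Insurance Math. Econom.*, 40: 209-230, 2007.

[15] T. Seidenfeld and L. Wasserman, Dilation for sets of probabilities, *Ann. Statist.*, 21: 1139-1154, 1993.

[16] S. Weber, Distribution-invariant risk measures, information, and dynamic consistency, *Math. Finance*, 16: 419-442, 2006.
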